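\documentclass[a4paper, 12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{thm}{Theorem}

\begin{document}

\title{A spectral extension of Fisher information and a two-sided estimate for the entropy of log-concave densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\small
\parbox{0.85\textwidth}{
\textbf{Abstract.} To a random vector $X$ in $\R^n$ with finite second moment we attach a matrix function $F_X$, which extends the inverse of the Fisher information matrix, and a spectral probability measure $\nu_X$ on $[0,\infty)$. For independent summands we prove the composition law $F_{X+Y}\ge F_X\circ F_Y$, which strengthens the Blachman--Stam inequality. For log-concave $X$ and white Gaussian noise $Z_t$ we prove that $F_{X+Z_t}(w\,\Id)$ is jointly concave in $(t,w)$. It follows that the entropy power of a log-concave vector lies between the geometric mean of $\nu_X$ and $e^{2/3}<2$ times this mean, for every dimension and covariance. The lower bound needs no log-concavity and sharpens the Gaussian logarithmic Sobolev inequality. We also derive an entropy power inequality for non-Gaussian noise and, in the log-concave case, a Costa inequality for every operator convex function on $(0,\infty)$.
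}
\end{center}

\medskip

\section{Introduction}

The entropy, the entropy power and the Fisher information of a random vector $X$ in $\R^n$ with density $f$ are
\[
H(X)=-\int f\log f,\qquad N(X)=\frac1{2\pi e}\,e^{2H(X)/n},\qquad I(X)=\int\frac{|\nabla f|^2}{f}.
\]
If there is no density we put $N(X)=0$. Throughout the paper, random vectors have finite second moments, summands are independent, and $Z_t$ is a centered Gaussian vector with covariance $t\,\Id$.

The functionals $N$ and $\tilde I=n/I$ both take the value $t$ at $Z_t$, and both are superadditive \cite{Sha,Sta,Bla}. They are ordered by Stam's isoperimetric inequality
\begin{equation}\label{stam}
N(X)\ge \tilde I(X),
\end{equation}
which is a form of the Gaussian logarithmic Sobolev inequality. Costa \cite{Cos} showed that $N(X+Z_t)$ is concave in $t$. For log-concave $X$, Toscani \cite{Tos1} proved the same for $\tilde I(X+Z_t)$. He used his convolution inequality \cite{Tos2} for
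\[
J(X)=\int |\nabla^2\log f|^2 f ,
\]
by which $\sqrt{n/J}$ is superadditive on log-concave vectors. Toscani stressed the resemblance between these three functionals, and suggested that all time derivatives of the entropy power alternate in sign. This conjecture has been disproved \cite{GS,ZFGW}, and the derivatives of the entropy can fail to alternate even for log-concave densities \cite{GS}.

We pursue the resemblance in another direction, by giving the Fisher information a second parameter. For a matrix $W\ge0$ define the symmetric matrix $F_X(W)$ by
\begin{equation}\label{defF}
m\cdot F_X(W)m=\inf\Big\{\Var\phi(X)+\E\,\nabla\phi(X)\cdot W\nabla\phi(X)\ :\ \E\nabla\phi(X)=m\Big\},
\end{equation}
and write $F_X(w)$ for $F_X(w\,\Id)$. When $I(X)$ is finite, $F_X(0)$ is the inverse of the Fisher information matrix $\bI(X)$. There is a probability measure $\nu_X$ on $[0,\infty)$ such that
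\[
\frac1n\tr F_X(w)^{-1}=\int\frac{d\nu_X(\tau)}{\tau+w},\qquad w>0 .
\]
Suppose for instance that $f$ is log-concave and that the operator $-\Delta-\nabla\log f\cdot\nabla$, with Neumann conditions, has discrete spectrum. If $\lambda_k$ are its positive eigenvalues and $\phi_k$ the eigenfunctions, orthonormal in $L^2(f\,dx)$, then
\begin{equation}\label{discrete}
\nu_X=\sum_k p_k\,\delta_{1/\lambda_k},\qquad p_k=\frac{\lambda_k}{n}\,\big|\E[X\phi_k(X)]\big|^2 .
\end{equation}
Consider the means
\[
N_p(X)=\Big(\int\tau^p\,d\nu_X\Big)^{1/p},\qquad N_0(X)=\exp\int\log\tau\,d\nu_X .
\]
For regular densities $N_{-2}=\sqrt{n/J}$ and $N_{-1}=\tilde I$, while $N_1$ is the average variance of the coordinates and $N_2$ is the normalized $L^2$ norm of the smallest Stein kernel.

We prove two structural facts. The first holds for all independent $X$ and $Y$:
\begin{equation}\label{comp}
F_{X+Y}(W)\ge F_X\big(F_Y(W)\big).
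\end{equation}
The second requires $X$ to be log-concave:
\begin{equation}\label{conc}
(t,w)\longmapsto F_{X+Z_t}(w)\quad\text{is concave on }[0,\infty)^2 .
\end{equation}
The Blachman--Stam inequality and Toscani's theorem follow from the boundary cases $W=0$ and $w=0$.

Our main result uses \eqref{conc} across the quadrant, along the lines where $t+w$ is constant. It places the entropy power itself on the scale $N_p$. For every log-concave $X$,
\begin{equation}\label{main}
N_0(X)\le N(X)\le e^{2/3}N_0(X).
\end{equation}
Thus the spectral measure determines the entropy per coordinate to within $1/3$, in every dimension and with no normalization of the covariance. The left inequality holds without log-concavity. It is an equality for all Gaussian vectors, and it sharpens \eqref{stam}. In contrast with \eqref{main}, inequality \eqref{stam} admits no converse, because $\tilde I$ vanishes for the uniform law on a convex body.

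There are two further consequences. Every operator convex function on $(0,\infty)$, integrated against $\nu_X$, obeys a Stam inequality for vectors with square-integrable Stein kernels, and a Costa inequality for log-concave vectors. This covers $N_p$ for $-1\le p\le2$. Moreover, if $X$ has independent and identically distributed coordinates, in particular if $n=1$, then for every $Y$ with $N(Y)>0$
\begin{equation}\label{epi}
N(X+Y)\ge\exp\int\log\big(\tau+N(Y)\big)\,d\nu_X(\tau).
\end{equation}
For a non-Gaussian $X$ with a square-integrable Stein kernel, this is stronger than Shannon's inequality once $N(Y)$ is large. Theorem \ref{thm:epi} contains a version for general $X$.

Several earlier ideas enter the paper. Up to the weight $\lambda$ and the change of variable $\tau=1/\lambda$, the measure $\nu_X$ is the spectral measure of the coordinate functions. Klartag and Lehec \cite{KL1} estimated its low frequencies by the heat flow, in order to bound the thin-shell constant, and Klartag and Ordentlich \cite{KO} compared Gaussian channels with the spectral gap. In quantum mechanics the $p_k$ are called oscillator strengths, and $1/N_0$ corresponds to Bethe's mean excitation energy. The closest predecessor of the lower bound in \eqref{main} is the HSI inequality of Ledoux, Nourdin and Peccati \cite{LNP}. Our convolution inequalities use the variance decompositions of Madiman and Barron \cite{MB} and Courtade \cite{Cou}. In dimension one, the right side of \eqref{comp} is the transform of Muraki's monotone convolution \cite{Mur} of $\nu_X$ and $\nu_Y$. Finally, we prove \eqref{conc} by a second variation along the transport map of Kim and Milman \cite{KM}, which Klartag and Putterman \cite{KP} used to show that eigenvalues decrease under Gaussian convolution. I have not found \eqref{comp}--\eqref{epi} in the literature.

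Section \ref{sec2} constructs $\nu_X$ and proves the composition law. Section \ref{sec3} proves \eqref{conc}, and Section \ref{sec4} treats the means $N_p$. The entropy power inequality is in Section \ref{sec5}, and \eqref{main} is proved in Section \ref{sec6}.

\section{The composition law}\label{sec2}

In \eqref{defF}, $\phi$ ranges over the class $\cD$ of $C^1$ functions with bounded gradient. The infimum of a nonnegative quadratic form over the fibres of a linear map is a quadratic form, so $F_X(W)$ is well defined. It is nondecreasing in $W$. Jensen's inequality and the choice $\phi(x)=m\cdot x$ give
\begin{equation}\label{triv}
F_X(0)+W\le F_X(W)\le \Cov X+W .
\end{equation}
For $w\ge0$ and $\xi\in\R^n$ let
\begin{equation}\label{defR}
R_X(w;\xi)=\sup_{\phi\in\cD}\Big\{2\,\xi\cdot\E\nabla\phi(X)-\Var\phi(X)-w\,\E|\nabla\phi(X)|^2\Big\}.
\end{equation}
Maximizing first with $\E\nabla\phi(X)$ fixed, we see that $R_X(w;\xi)=\xi\cdot F_X(w)^{-1}\xi$ whenever $F_X(w)$ is invertible. If $I(X)<\infty$, an integration by parts and the density of $\cD$ in $L^2$ give $R_X(0;\xi)=\E(\xi\cdot\nabla\log f(X))^2$. Hence $F_X(0)=\bI(X)^{-1}$.

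Let $\mu$ be the law of $X$. We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\mu)$, whether for functions, vector fields or matrix fields. Let $\cG$ be the closure of $\{\nabla\phi:\phi\in\cD\}$. It contains the constant fields. For $g\in\cG$ put
\[
Q(g)=\inf\big\{\liminf_k\Var\phi_k(X)\ :\ \phi_k\in\cD,\ \|\nabla\phi_k-g\|\to0\big\}.
\]
This is the lower semicontinuous envelope of a densely defined nonnegative quadratic form. It is therefore the form of a self-adjoint operator $T\ge0$ on $\cG$ \cite[Chapters 11--12]{DM}. Passing to the envelope does not change the supremum in \eqref{defR}. So, if $\nu_{X,\xi}$ is the spectral measure of $T$ at the constant field $\xi$,
\begin{equation}\label{resolv}
R_X(w;\xi)=\la\xi,(T+w)^{-1}\xi\ra=\int\frac{d\nu_{X,\xi}(\tau)}{\tau+w},\qquad w>0 .
\end{equation}
The outer terms also agree at $w=0$, by monotone convergence. We define $\nu_X=\frac1n\sum_i\nu_{X,\mathbf e_i}$, where $(\mathbf e_i)$ is an orthonormal basis. Then $N_{-1}=\tilde I$ when $I$ is finite, and $\nu_{cX}$ is the image of $\nu_X$ under $\tau\mapsto c^2\tau$.

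If $X$ satisfies a Poincar\'e inequality, as every log-concave vector does, then $T$ is bounded and
\begin{equation}\label{cov}
\la\nabla\phi,T\nabla\psi\ra=\Cov\big(\phi(X),\psi(X)\big).
\end{equation}
In the case of discrete spectrum, the fields $\nabla\phi_k/\sqrt{\lambda_k}$ form an orthonormal basis of $\cG$. They are eigenvectors of $T$ with eigenvalues $1/\lambda_k$, and \eqref{discrete} follows.

A matrix field $M\in L^2(\mu)$ is a \emph{square-integrable Stein kernel} of $X$ if
\[
\Cov\big(\xi\cdot X,\phi(X)\big)=\la M\xi,\nabla\phi\ra\qquad\text{for all }\xi\in\R^n,\ \phi\in\cD .
\]
Such a kernel exists under a Poincar\'e inequality \cite{CFP}. If $X$ and $Y$ have kernels $M_X$ and $M_Y$, then $\E[M_X(X)+M_Y(Y)\mid X+Y]$ is one for the sum. In the presence of a kernel we have $Q(g+\xi)=Q(g)+2\la M\xi,g\ra+\Var(\xi\cdot X)$. Therefore
\begin{equation}\label{stein}
\int\tau\,d\nu_{X,\xi}=\Var(\xi\cdot X),\qquad T\xi=\text{the projection of }M\xi\text{ on }\cG .
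\end{equation}
For a Gaussian vector one can take $M=\Cov X$, so $\nu_X$ is the empirical distribution of the eigenvalues of the covariance.

If the coordinates $X^1,\dots,X^n$ are independent and identically distributed, replacing $\phi$ by $\sum_i\E[\phi(X)\mid X^i]$ does not decrease the expression in \eqref{defR}. In this case
\begin{equation}\label{iid}
\nu_{X,\xi}=|\xi|^2\,\nu_{X^1}.
\end{equation}

We turn to sums. Given $\phi\in\cD$ with $\E\nabla\phi(X+Y)=m$, put $\bar\phi(x)=\E\phi(x+Y)$. Then $\bar\phi\in\cD$ and $\E\nabla\bar\phi(X)=m$. The definition of $F_Y$, applied to $\phi(x+\cdot)$, gives for every $x$
\[
\Var\phi(x+Y)+\E\,\nabla\phi(x+Y)\cdot W\nabla\phi(x+Y)\ge\nabla\bar\phi(x)\cdot F_Y(W)\nabla\bar\phi(x).
\]
Integrate with respect to $\mu$ and add $\Var\bar\phi(X)$ to both sides. The left side becomes the functional that defines $F_{X+Y}(W)$, and the right side is at least $m\cdot F_X(F_Y(W))m$. This proves \eqref{comp}.

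There is a companion inequality for many summands. Let $S=X_1+\dots+X_k$, and let $S_\alpha=\sum_{i\in\alpha}X_i$ for nonempty $\alpha\subset\{1,\dots,k\}$. Numbers $c_\alpha\ge0$ form a \emph{fractional partition} if $\sum_{\alpha\ni i}c_\alpha=1$ for each $i$. Put $\phi_\alpha(x)=\E\phi(x+S-S_\alpha)$. Then $\nabla\phi_\alpha(S_\alpha)$ has the same mean as $\nabla\phi(S)$, and no larger second moment. Let $\phi(S)=\sum_\gamma U_\gamma$ be the orthogonal Hoeffding decomposition. As in \cite{MB,Cou},
\[
\sum_\alpha c_\alpha\Var\phi_\alpha(S_\alpha)=\sum_{\gamma\ne\emptyset}\Big(\sum_{\alpha\supset\gamma}c_\alpha\Big)\E U_\gamma^2\le\Var\phi(S).
\]
Inserting these facts in \eqref{defR} completes the proof of the following theorem.

\begin{thm}\label{thm:comp}
For independent random vectors $X,Y$ with finite second moments and every matrix $W\ge0$,
\[
F_{X+Y}(W)\ge F_X\big(F_Y(W)\big).
\]
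For independent $X_1,\dots,X_k$ with finite second moments, a fractional partition $(c_\alpha)$, numbers $w_\alpha\ge0$ and vectors $\xi_\alpha$,
\begin{equation}\label{frac}
R_S\Big(\sum_\alpha c_\alpha w_\alpha;\sum_\alpha c_\alpha\xi_\alpha\Big)\le\sum_\alpha c_\alpha R_{S_\alpha}(w_\alpha;\xi_\alpha).
\end{equation}
\end{thm}

When the Fisher informations are finite, the case $W=0$ and \eqref{triv} insert a new term in the Blachman--Stam inequality:
\[
\bI(X+Y)^{-1}\ge F_X\big(\bI(Y)^{-1}\big)\ge\bI(X)^{-1}+\bI(Y)^{-1}.
\]
Also, \eqref{triv} gives $F_{Z_t}(W)=W+t\,\Id$, so
\begin{equation}\label{gauss}
R_{X+Z_t}(w;\xi)\le R_X(w+t;\xi).
\end{equation}
In particular $R_{X+Z_t}(w;\xi)$ is nonincreasing in $t$. For a fixed $\phi$ the expression in \eqref{defR} is continuous in $t$. Hence
\begin{equation}\label{zero}
R_{X+Z_t}(w;\xi)\uparrow R_X(w;\xi)\qquad\text{as }t\downarrow0,\quad w\ge0 .
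\end{equation}

\section{Concavity in two parameters}\label{sec3}

Let $X$ have a log-concave density $f$, and put $R(t,w,\xi)=R_{X+Z_t}(w;\xi)$. We shall prove that $R$ is jointly convex in its three arguments. Until the last step we assume that $e^{\kappa|x|^2/2}f(x)$ is log-concave for some $\kappa>0$.

\medskip\noindent\emph{Regularity.}
For $t>0$ write the density of $X+Z_t$ as $e^{-V_t}$. Up to a constant,
\[
V_t(x)=\frac{|x|^2}{2t}-\log\int e^{x\cdot y/t-|y|^2/2t}f(y)\,dy .
\]
The derivatives of the last term are multiples of the cumulants of $X$ given $X+Z_t=x$. This conditional law is log-concave, and by the Brascamp--Lieb inequality \cite{BL} its covariance is at most $\frac{t}{1+\kappa t}\Id$. All its central moments are then bounded independently of $x$. Consequently
\[
\frac{\kappa}{1+\kappa t}\,\Id\le\nabla^2V_t\le\frac1t\,\Id,
\]
and each higher spatial derivative of $V_t$ is bounded, locally uniformly in $t$.

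Fix $t>0$. Let $V=V_t$, $\mu=e^{-V}dx$ and $A=\nabla^2V$, and let $\cG$ and $T$ refer to this $\mu$. Put $\partial_i^*=-\partial_i+\partial_iV$ and $L=-\sum_i\partial_i^*\partial_i$. On vector and matrix fields $L$ acts entry by entry. The commutation rule
\begin{equation}\label{comm}
\partial_j\partial_i^*=\partial_i^*\partial_j+A_{ij}
\end{equation}
gives, for $u\in C_c^\infty$,
\[
\|\partial_i^*u\|^2=\|\partial_iu\|^2+\la u,A_{ii}u\ra,\qquad \|Lu\|^2=\|\nabla^2u\|^2+\la\nabla u,A\nabla u\ra .
\]
Let $\sH^k$ be the space of functions whose derivatives up to order $k$ lie in $L^2(\mu)$, and let $\cS=\bigcap_k\sH^k$. We use the same notation for fields. The space $C_c^\infty$ is dense in each $\sH^k$, so $\cD$ may be replaced by $\sH^1$ in \eqref{defR} and \eqref{cov}.

The first identity shows that $\cS$ is stable under $\partial_i^*$. Since $|x|\le C(1+|\nabla V|)$, it is also stable under multiplication by polynomials. This justifies the integrations by parts below. The operator $L$ is essentially self-adjoint on $C_c^\infty$ \cite[Corollary 3.2.2]{BGL}. By the second identity, \eqref{comm} and induction, $u\in L^2(\mu)$ and $Lu\in\sH^k$ therefore imply $u\in\sH^{k+2}$.

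It follows that the operator $\cL=-L+A$ on vector fields, which is bounded below by a positive constant, has an inverse that gains two derivatives. In particular it is a bijection of $\cS$. Since $\cL\nabla\phi=-\nabla L\phi$, formula \eqref{cov} gives the Helffer--Sj\"ostrand representation \cite{HS}
\[
T=\cL^{-1}\quad\text{on }\cG .
\]
As $\cL\xi=A\xi$ for constant $\xi$, this also shows that $N_{-2}=\sqrt{n/J}$ for the present densities.

Fix $w>0$ and $\xi\in\R^n$. The supremum \eqref{defR} is attained at a function $\phi$ with gradient $g=(T+w)^{-1}\xi$. Put
\[
y=Tg=\xi-wg,\qquad G=\nabla^2\phi,\qquad B=-Lg,\qquad \eta=\|G\|^2=\la g,B\ra .
\]
The first relation and the smoothing property of $T$ show that $g$ and $\phi$ belong to $\cS$. The equation $\cL y=g$ reads
\begin{equation}\label{Ay}
Ay=g+wB .
\end{equation}

\medskip\noindent\emph{The rotational part of $Ag$.}
When $n\ge2$ the field $Ag$ need not be a gradient, and we have to control its distance from $\cG$. For a field $v$ write $(dv)_{ij}=\partial_iv_j-\partial_jv_i$. Define
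\[
v=\cL^{-1}(Ag),\qquad \Omega=dv,\qquad q_j=\sum_i\partial_i^*\Omega_{ij},\qquad \psi=\frac12\sum_i\partial_i^*v_i .
\]
All of these belong to $\cS$, and \eqref{comm} gives
\begin{equation}\label{helm}
Ag=\cL v=2\nabla\psi+q .
\end{equation}
For any field $u\in\cS$ we have $\la q,u\ra=\frac12\la\Omega,du\ra$. Thus $q$ is orthogonal to $\cG$, and $\|q\|^2=\frac12\la\Omega,dq\ra$. By \eqref{helm} we can compute $dq$ in two ways. The third derivatives of $V$ cancel by symmetry, and we find
\[
dq=d(Ag)=GA-AG,\qquad dq=d(\cL v)=-L\Omega+A\Omega+\Omega A .
\]
Pairing with the antisymmetric field $\Omega$ yields
\[
\|q\|^2=-\la\Omega,AG\ra,\qquad \|q\|^2=\tfrac12\|\nabla\Omega\|^2+\la\Omega,A\Omega\ra .
\]
Because $A\ge0$, the Cauchy--Schwarz inequality gives $\|q\|^4\le\la\Omega,A\Omega\ra\la G,AG\ra\le\|q\|^2\la G,AG\ra$. Hence
\begin{equation}\label{est1}
\|q\|^2\le\la G,AG\ra .
\end{equation}

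Next put $b=\cL g-2\nabla\psi$, which lies in $\cG$. By \eqref{helm} we have $B=b-q$. With $u=Tb$,
\[
\la b,u\ra=\la B,u\ra=\la G,\nabla u\ra\le\eta^{1/2}\la u,\cL u\ra^{1/2}=\eta^{1/2}\la b,u\ra^{1/2},
\]
where $A\ge0$ was used again. So
\begin{equation}\label{est2}
\la b,Tb\ra\le\eta .
\end{equation}

\medskip\noindent\emph{Moving the maximizer.}
For small $|r|$ let $\Theta_r$ solve
\[
\partial_r\Theta_r=\tfrac12\nabla V_{t+r}(\Theta_r),\qquad\Theta_0(x)=x .
\]
The velocity field is smooth and globally Lipschitz, and its continuity equation is the heat equation. Thus $\Theta_r$ is a bi-Lipschitz diffeomorphism which carries $\mu$ to the law of $X+Z_{t+r}$ \cite{KM,KP}. The matrix $\Xi_r=(D\Theta_r)^{-\mathsf T}$ satisfies $\partial_r\Xi_r=-\frac12A_r\Xi_r$, where $A_r=\nabla^2V_{t+r}\circ\Theta_r$. From $\partial_tV_t=\frac12(\Delta V_t-|\nabla V_t|^2)$ we get $\partial_rA_r=\frac12(LA)-A^2$ at $r=0$. With dots for derivatives at $r=0$,
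\[
\dot\Xi=-\tfrac12A,\qquad\ddot\Xi=\tfrac34A^2-\tfrac14(LA).
\]
For small $|r|$, the matrices $\Xi_r$ and $\partial_r\Xi_r$ are bounded, and $|\partial_r^2\Xi_r|\le C(1+|x|)$.

Changing variables by $\Theta_r$ in \eqref{defR} gives
\begin{equation}\label{pull}
R(t+r,w',\xi')=\sup_{u\in\cG}\big\{2\la\xi',\Xi_ru\ra-\la u,Tu\ra-w'\|\Xi_ru\|^2\big\}.
\end{equation}
Since $\Xi_r\to\Id$ uniformly, $R$ is continuous for $t,w>0$. Fix $s\in\R$ and $\zeta\in\R^n$, and use the test field $u=g+r\nabla\psi$. With $g_r=\Xi_r(g+r\nabla\psi)$, the function
\[
j(r)=2\la\xi+r\zeta,g_r\ra-\Var_\mu(\phi+r\psi)-(w+rs)\|g_r\|^2
\]
is of class $C^2$ by dominated convergence, and
\begin{equation}\label{touch}
j(r)\le R(t+r,w+rs,\xi+r\zeta),\qquad j(0)=R(t,w,\xi).
\end{equation}
By \eqref{helm},
\[
\dot g=-\tfrac12q,\qquad\ddot g=\tfrac14\big(A^2-(LA)\big)g+\tfrac12Aq .
\]
Our choice of $\psi$ makes $\dot g$ orthogonal to $g$ and to the constant fields. Also, \eqref{cov}, \eqref{helm} and \eqref{Ay} give $2\Cov_\mu(\phi,\psi)=\la y,Ag\ra=\|g\|^2+w\eta$. Therefore
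\begin{align}
j'(0)&=2\la\zeta,g\ra-(1+s)\|g\|^2-w\eta,\label{first}\\
j''(0)&=2\la y,\ddot g\ra-2\Var_\mu\psi-\tfrac w2\|q\|^2 .\label{second}
\end{align}

We evaluate the terms of \eqref{second}. Since $\nabla y=-wG$ and $Ly=wB$, integration by parts gives
\[
\la y,(LA)g\ra=\sum_{i,k}\int A_{ik}\,L(y_ig_k)\,d\mu=w\la B,Ag\ra-\la Ay,B\ra-2w\la G,AG\ra .
\]
By \eqref{Ay},
\begin{gather*}
\la y,A^2g\ra=\la g,Ag\ra+w\la B,Ag\ra,\\
\la Ay,B\ra=\eta+w\|B\|^2,\qquad\la y,Aq\ra=-w\|q\|^2 .
\end{gather*}
Using $\la g,\cL g\ra=\eta+\la g,Ag\ra$, we obtain
\[
2\la y,\ddot g\ra=\tfrac12\la g,\cL g\ra+\tfrac w2\|B\|^2+w\la G,AG\ra-w\|q\|^2 .
\]
On the other hand $2\nabla\psi=\cL g-b$ and $\la g,b\ra=\eta$, so
\[
2\Var_\mu\psi=\tfrac12\la\cL g-b,T(\cL g-b)\ra=\tfrac12\la g,\cL g\ra-\eta+\tfrac12\la b,Tb\ra .
\]
Substitute in \eqref{second} and use $\|B\|^2=\|b\|^2+\|q\|^2$. By \eqref{est1} and \eqref{est2},
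\begin{equation}\label{key}
j''(0)=\eta-\tfrac12\la b,Tb\ra+\tfrac w2\|b\|^2+w\big(\la G,AG\ra-\|q\|^2\big)\ \ge\ \frac\eta2 .
\end{equation}

Suppose that a continuous function on an open interval is touched from below, at each point, by a $C^2$ function whose second derivative there is nonnegative. Then it is convex: after adding $\varepsilon r^2$ and any affine function, it has no local maximum. So \eqref{touch} and \eqref{key} show that $R$ is convex along every segment in $\{t,w>0\}$ on which $t$ varies. For fixed $t$, it is a supremum of affine functions of $(w,\xi)$. Hence $R$ is jointly convex.

\medskip\noindent\emph{General log-concave densities.}
Let $X^\kappa$ have density proportional to $e^{-\kappa|x|^2/2}f(x)$. We claim that for $t,w>0$
\begin{equation}\label{approx}
R_{X^\kappa+Z_t}(w;\xi)\longrightarrow R_{X+Z_t}(w;\xi)\qquad\text{as }\kappa\downarrow0 .
\end{equation}
The densities $f_t^\kappa$ of $X^\kappa+Z_t$ converge uniformly to the positive continuous density $f_t$ of $X+Z_t$, and $f_t^\kappa\le(1+o(1))f_t$. Completing the square in \eqref{defR},
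\[
\frac{|\xi|^2}{w}-R_{X^\kappa+Z_t}(w;\xi)=\inf_\phi\int\Big(\phi^2+w\big|\nabla\phi-\xi/w\big|^2\Big)f_t^\kappa\,dx .
\]
The upper limit of these infima is at most the infimum for $f_t$. Conversely, almost minimizers are bounded in the Sobolev space $W^{1,2}$ of every ball, so a subsequence converges weakly on every ball. By lower semicontinuity, the energy of the limit with respect to $f_t$ is at most the lower limit of the infima. Cutting off and mollifying approximates this limit, in energy, by functions of $\cD$. This proves \eqref{approx}.

Thus $R$ is jointly convex for $t,w>0$, and by \eqref{zero} also for $t\ge0$. The quantity
\[
m\cdot F_{X+Z_t}(w)m=\sup_\xi\{2\,\xi\cdot m-R(t,w,\xi)\}
\]
is a partial supremum of a jointly concave function, so it is concave in $(t,w)$. The value $w=0$ is reached by monotone limits. We have established the following theorem.

\begin{thm}\label{thm:conc}
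Let $X$ have a log-concave density in $\R^n$. Then $F_{X+Z_t}(w)$ is concave in $(t,w)\in[0,\infty)^2$ for the order of symmetric matrices. The function $R_{X+Z_t}(w;\xi)$, with values in $[0,\infty]$, is jointly convex in $(t,w,\xi)$.
\end{thm}

The hypothesis cannot be dropped. The conclusion makes $1/I(X+Z_t)$ concave, hence $I(X+Z_t)$ log-convex, and the latter property fails for some densities in the plane \cite{ZFGW}.

\section{Stam and Costa inequalities for spectral means}\label{sec4}

An operator convex function on $(0,\infty)$ has the form
\begin{equation}\label{loewner}
\Phi(\tau)=\beta_0+\beta_1\tau+\beta_2(\tau-1)^2+\int_{[0,\infty)}\frac{(\tau-1)^2}{\tau+w}\,d\omega(w),
\end{equation}
where $\beta_2\ge0$ and $\omega$ is a positive measure (see \cite{LR}). Set $\Phi(0)=\Phi(0+)$, and for $a>0$ put
\[
\Phi[X;a]=a\int\Phi(\tau/a)\,d\nu_X(\tau).
\]
For the kernel $\Phi(\tau)=(\tau-1)^2/(\tau+w)$, formula \eqref{resolv} gives
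\[
\Phi[X;a]=\frac{(1+w)^2}{n}\sum_iR_X(aw;a\mathbf e_i)+N_1(X)-(2+w)a .
\]
By \eqref{stein}, $N_1$ is additive on independent vectors with square-integrable Stein kernels. For such vectors \eqref{frac} implies
\begin{equation}\label{phistam}
\Phi\Big[S;\sum_\alpha c_\alpha a_\alpha\Big]\le\sum_\alpha c_\alpha\Phi[S_\alpha;a_\alpha],\qquad a_\alpha>0 .
\end{equation}
Likewise, Theorem \ref{thm:conc} shows that $\Phi[X+Z_t;a]$ is convex in $(t,a)$ when $X$ is log-concave. Both conclusions pass to $(\tau-1)^2$, which is the increasing limit of $w(\tau-1)^2/(\tau+w)$. By \eqref{loewner} they hold for all operator convex $\Phi$.

Now let $\Phi_p(\tau)=(\tau^p-1)/p$ and $\Phi_0=\log$. This function is operator concave for $-1\le p\le1$ and operator convex for $1\le p\le2$. The quantity $\Phi_p[X;a]=a\,\Phi_p(N_p(X)/a)$ has the sign of $N_p(X)-a$. Hence, for log-concave $X$, the region below the graph of $t\mapsto N_p(X+Z_t)$ is convex in the first range of $p$, and the region above it is convex in the second.

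To compare $N_p(S)$ with $\sum c_\alpha N_p(S_\alpha)$, take $a_\alpha=N_p(S_\alpha)$ in \eqref{phistam}. For vectors with densities these numbers are positive when $p>0$. When $p\le0$, first add a small Gaussian noise to each summand. It can then be removed by \eqref{zero} and monotone convergence. This is immediate for $p=-1$, and for $-1<p\le0$ it follows because $\Phi_p(\tau)$ is a positive multiple of $\int_0^\infty w^p\big(\frac1{1+w}-\frac1{\tau+w}\big)dw$.

Finally, for identically distributed summands, take in \eqref{phistam} the sets $\alpha$ of size $k-1$, with $c_\alpha=1/(k-1)$ and $a_\alpha=k-1$. We collect the conclusions.

\begin{thm}\label{thm:scale}
Let $\Phi$ be operator convex on $(0,\infty)$.

\emph{(i)} Let $X_1,\dots,X_k$ be independent, with densities and square-integrable Stein kernels. For every fractional partition, \eqref{phistam} holds, and
\[
N_p(S)\ge\sum_\alpha c_\alpha N_p(S_\alpha)\qquad(-1\le p\le1),
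\]
with the reverse inequality for $1\le p\le2$. If the $X_i$ are identically distributed, then $\int\Phi\,d\nu_{(X_1+\dots+X_k)/\sqrt k}$ is nonincreasing in $k$.

\emph{(ii)} If $X$ has a log-concave density, then $\Phi[X+Z_t;a]$ is convex in $(t,a)\in(0,\infty)^2$. In particular $N_p(X+Z_t)$ is concave in $t>0$ for $-1\le p\le1$, and convex for $1\le p\le2$.
\end{thm}

The two ends of (i) recover, in this class, the monotonicity along the central limit theorem of Fisher information \cite{ABBN,MB} and of the Stein discrepancy \cite{CFP}. In (ii), the exponent $p=-1$ gives Toscani's theorem. The exponent $p=-2$ of \cite{Tos2} is outside the operator convex range and is not covered.

\section{An EPI for non-Gaussian noise}\label{sec5}

We shall use de Bruijn's identity in the integrated form \cite{Bar}
\begin{equation}\label{debruijn}
\log N(X)=\log N(X+Z_c)-\frac1n\int_0^cI(X+Z_t)\,dt,\qquad c>0,
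\end{equation}
where both sides may be $-\infty$. We also need its directional form. If $Z_\Sigma$ is Gaussian with covariance $\Sigma>0$, the derivative of $\log N(Y+Z_\Sigma)$ with respect to $\Sigma$, in the direction $\theta\otimes\theta$, is $\frac1n\theta\cdot\bI(Y+Z_\Sigma)\theta$.

No log-concavity is assumed in this section. Put
\[
\rho(w)=\max_{|\xi|=1}R_X(w;\xi),\qquad\Lambda(u)=\int_u^\infty\Big(\frac1w-\rho(w)\Big)dw .
\]
By \eqref{resolv}, $w\rho(w)$ is continuous and nondecreasing. By \eqref{triv}, the integrand is nonnegative and $O(w^{-2})$, so $\Lambda(u)\to0$ as $u\to\infty$. Write $Y_\Sigma=Y+Z_\Sigma$ and consider the continuous function
\[
\Gamma(\Sigma)=\log N(X+Y_\Sigma)-\log N(Y_\Sigma)-\Lambda\big(N(Y_\Sigma)\big),\qquad\Sigma>0 .
\]

Fix $\Sigma$ and let $w=N(Y_\Sigma)$. Let $1/u$ be the largest eigenvalue of $\bI(Y_\Sigma)$, with unit eigenvector $\theta$. Then $u\le w$ by \eqref{stam}. Since $F_{Y_\Sigma}(0)\ge u\,\Id$, the composition law gives $F_{X+Y_\Sigma}(0)\ge F_X(u)$. The derivative of $\Gamma$ in the direction $\theta\otimes\theta$ therefore satisfies
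\[
\frac1n\Big(\theta\cdot\bI(X+Y_\Sigma)\theta-\frac{w\rho(w)}u\Big)\le\frac{u\rho(u)-w\rho(w)}{nu}\le0 .
\]

For $\varepsilon,\delta>0$ and $c>n\delta$, minimize $\Gamma(\Sigma)-\varepsilon\tr\Sigma$ over the compact set $\{\Sigma\ge\delta\,\Id,\ \tr\Sigma\le c\}$. By the last inequality, a minimizer has trace $c$. Let $\varepsilon\to0$ and use $N(X+Y_\Sigma)\ge N(Y_\Sigma)\ge(\det\Sigma)^{1/n}$. We get
\[
\Gamma(\delta\,\Id)\ge\min_{\Sigma\ge\delta\,\Id,\ \tr\Sigma=c}\Gamma(\Sigma)\ge-\Lambda\big((\delta^{n-1}c/n)^{1/n}\big).
\]
Now let $c\to\infty$, and then let $\delta\to0$ with the help of \eqref{debruijn}. When \eqref{iid} holds, $\Lambda(u)=\int\log(1+\tau/u)\,d\nu_X$. This proves the next theorem.

\begin{thm}\label{thm:epi}
Let $X,Y$ be independent random vectors in $\R^n$ with finite second moments, and let $N(Y)>0$. Then
\[
\log\frac{N(X+Y)}{N(Y)}\ge\int_{N(Y)}^\infty\Big(\frac1w-\big\|F_X(w)^{-1}\big\|_{\rm op}\Big)dw .
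\]
If the coordinates of $X$ are independent and identically distributed, this is inequality \eqref{epi}.
\end{thm}

To compare with Shannon's inequality, suppose that $\Cov X=\sigma\,\Id$ and that $X$ has a square-integrable Stein kernel $M$. Put $\beta=\max_{|\xi|=1}\|M\xi-\sigma\xi\|^2$. By \eqref{stein}, for $|\xi|=1$,
\[
R_X(w;\xi)=\frac1{w+\sigma}+\int\frac{(\tau-\sigma)^2\,d\nu_{X,\xi}}{(w+\sigma)^2(\tau+w)}\le\frac1{w+\sigma}+\frac{\beta}{w(w+\sigma)^2}.
\]
Hence $\Lambda(u)\ge\log(1+\sigma/u)-\beta/(2u(u+\sigma))$, and
\[
N(X+Y)\ge N(Y)+\sigma-\frac{\beta}{2N(Y)} .
\]
Shannon's inequality guarantees the increment $N(X)$, which is smaller than $\sigma$ unless $X$ is Gaussian. Here the guaranteed increment tends to $\sigma$ as $N(Y)$ grows, and Gaussian $Y$ show that no larger limit is possible. For small $N(Y)$, Shannon's inequality can be the better one.

\section{Isoperimetric inequalities and a converse}\label{sec6}

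For any $X$, the case $w=0$ of \eqref{gauss} is
\begin{equation}\label{upper}
\xi\cdot\bI(X+Z_t)\xi\le\int\frac{d\nu_{X,\xi}(\tau)}{\tau+t}.
\end{equation}
Its two sides are the values of $R$ at the two ends of a segment on which the sum of time and spectral parameter is constant. For log-concave $X$, the estimate \eqref{key} lets us bound their difference.

Assume first that $e^{\kappa|x|^2/2}f$ is log-concave with $\kappa>0$. Fix $0<\varepsilon<t$ and put
\[
\chi(w)=R(t+\varepsilon-w,\,w,\,\xi),\qquad0<w<t+\varepsilon .
\]
Apply \eqref{touch}, \eqref{first} and \eqref{key} with $s=-1$ and $\zeta=0$. At each $w$, the function $\chi$ is touched from below by a $C^2$ function $k$ such that
\[
k'(w)=w\eta,\qquad k''(w)\ge\frac\eta2=\frac{k'(w)}{2w}.
\]
In the variable $z=w^{3/2}$, the second derivative of $k$ at the point of contact is $\frac4{9w}\big(k''-\frac{k'}{2w}\big)\ge0$. So $\chi$ is a convex function of $z$. At $w=t$ it has a supporting line of slope $\frac23t^{1/2}\eta$, where $\eta$ now refers to the vector $X+Z_\varepsilon$ and the parameter $w=t$. Consequently
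\[
\chi(\varepsilon)\ge\chi(t)-\tfrac23\,t^2\eta .
\]
In the notation of Section \ref{sec3},
\[
t^2\eta=\|\nabla y\|^2\le\la y,\cL y\ra=\la Tg,g\ra=\int\frac{\tau}{(\tau+t)^2}\,d\nu_{X+Z_\varepsilon,\xi}.
\]
We have shown that
\begin{equation}\label{eps}
R_{X+Z_t}(\varepsilon;\xi)\ge R_{X+Z_\varepsilon}(t;\xi)-\frac23\int\frac{\tau}{(\tau+t)^2}\,d\nu_{X+Z_\varepsilon,\xi}.
\end{equation}
The last integral is the derivative at $w=t$ of the smooth concave function $w\mapsto wR_{X+Z_\varepsilon}(w;\xi)$. Pointwise convergence of concave functions to a differentiable limit implies convergence of derivatives. So \eqref{approx} extends \eqref{eps} to all log-concave $X$, and \eqref{zero} allows us to let $\varepsilon\to0$. The result is
\begin{equation}\label{lower}
\xi\cdot\bI(X+Z_t)\xi\ge\int\Big(\frac1{\tau+t}-\frac23\,\frac{\tau}{(\tau+t)^2}\Big)d\nu_{X,\xi}(\tau).
\end{equation}

It remains to integrate in time. Compare \eqref{debruijn} with the identity
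\[
\log N_0(X)=\int\log(\tau+c)\,d\nu_X-\int_0^c\!\!\int\frac{d\nu_X(\tau)}{\tau+t}\,dt .
\]
In both formulas the first term on the right is $\log c+o(1)$ as $c\to\infty$, since it lies between $\log c$ and $\log(c+\frac1n\tr\Cov X)$. Summing \eqref{upper} over $\xi=\mathbf e_i$ therefore gives $N(X)\ge N_0(X)$. For log-concave $X$, inequality \eqref{lower} and the bound $\int_0^c\tau(\tau+t)^{-2}dt\le1$ give $\log N(X)\le\log N_0(X)+\frac23$. This is our main theorem.

\begin{thm}\label{thm:main}
Every random vector $X$ in $\R^n$ with finite second moment satisfies $N(X)\ge N_0(X)$, with equality for all Gaussian vectors. If $X$ has a log-concave density, then
\[
N_0(X)\le N(X)\le e^{2/3}N_0(X),
\]
and for all $t>0$ and $\xi\in\R^n$
\[
\int\frac{t+\tau/3}{(t+\tau)^2}\,d\nu_{X,\xi}(\tau)\le\xi\cdot\bI(X+Z_t)\xi\le\int\frac{d\nu_{X,\xi}(\tau)}{t+\tau}.
\]
In particular $F_X(t)\le\bI(X+Z_t)^{-1}\le3F_X(t)$ in the log-concave case.
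\end{thm}

For $n\ge2$, Gaussian vectors with very unequal variances show that no $N_p$ with $p\ne0$ is comparable to $N$ on log-concave vectors. The upper bound on $N$ fails without log-concavity. Indeed, let $X$ be uniform on a compact nowhere dense subset of $\R$ of positive length. There are functions in $\cD$ that are arbitrarily small on this set and have derivative $1$ on it. So $\nu_X=\delta_0$, while $N(X)>0$.

We do not claim that $e^{2/3}$ is the best constant, but it cannot be replaced by anything less than $e^2/2\pi>1.17$. For the density $e^{-x}$ on $(0,\infty)$, the maximizer in \eqref{defR} has derivative $e^{-kx}/w$, where $k>0$ and $k^2+k=1/w$. Thus $R_X(w;1)=k$, and $\nu_X$ is the Marchenko--Pastur law on $[0,4]$. Its geometric mean is $1/e$, whereas $N(X)=e/2\pi$.

Since $N_0\ge N_{-1}$, the lower bound contains \eqref{stam}. It also contains the HSI inequality. Let $X$ be centered, with finite Fisher information and a square-integrable Stein kernel. Let $D$, $I_\gamma$ and $\mathsf S^2$ be its relative entropy, relative Fisher information and smallest squared Stein discrepancy with respect to $Z_1$. By \eqref{stein} and Theorem \ref{thm:main},
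\begin{gather*}
\mathsf S^2=n\int(\tau-1)^2d\nu_X,\qquad I_\gamma=n\int\frac{(\tau-1)^2}{\tau}\,d\nu_X,\\
D=\frac n2\big(N_1-1-\log N\big)\le\frac n2\int(\tau-1-\log\tau)\,d\nu_X .
\end{gather*}
The substitution $u=w/(1+w)\le w$ shows that
\[
\tau-1-\log\tau=\int_0^\infty\frac{(\tau-1)^2\,dw}{(1+w)^2(\tau+w)}\le(\tau-1)^2\log\Big(1+\frac1\tau\Big).
\]
Jensen's inequality for the measure $(\tau-1)^2d\nu_X$ then gives $D\le\frac12\mathsf S^2\log(1+I_\gamma/\mathsf S^2)$, which is the inequality of \cite{LNP}.

We end with two geometric consequences. Let $K\subset\R^n$ be any convex body, with Neumann eigenvalues $\lambda_k$ and weights $p_k$ as in \eqref{discrete}. Applied to the uniform law on $K$, Theorem \ref{thm:main} reads
\[
1\le\frac{\operatorname{vol}(K)^{2/n}}{2\pi e}\,\prod_k\lambda_k^{\,p_k}\le e^{2/3}.
\]
So a volume-preserving linear map changes $\prod_k\lambda_k^{p_k}$ by a factor less than $2$, although for $n\ge2$ it can make any given eigenvalue arbitrarily small.

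Second, the slicing theorem of Klartag and Lehec \cite{KL2}, in the entropic form of \cite{BM}, says that $N(X)$ is bounded below by a universal positive constant when $X$ is log-concave with identity covariance. By Theorem \ref{thm:main}, and since $\int\tau\,d\nu_X=1$, this statement is equivalent to a universal bound on $\int|\log\tau|\,d\nu_X$ for such vectors. In particular $\nu_X([0,\varepsilon])\le C/\log(1/\varepsilon)$ for $0<\varepsilon<1$, with $C$ independent of the dimension.

\section{Conclusions}

The reciprocal of Fisher information is a boundary value of the function $F_X$, and two of its basic properties extend away from the boundary. Superadditivity becomes a composition law, valid for all independent summands with finite second moments. Toscani's concavity becomes joint concavity in time and spectral parameter, valid for log-concave densities. Together they show that the entropy power of a log-concave vector is, within a factor $e^{2/3}$, the geometric mean of the measure whose means of orders $-1$ and $-2$ are the functionals studied in \cite{Tos1}. The best factor lies between $e^2/2\pi$ and $e^{2/3}$, and we leave its value open.

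\end{document}
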